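# A SUPERLINEAR LOWER BOUND ON THE STORAGE OF SIMPLICIAL DECOMPOSITION FOR ASYMMETRIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Simplicial decomposition, which Pang identified with the Van de Panne-Whinston method applied to an implicit formulation, solves a convex quadratic program over a polytope in $R^n$ while carrying at most $n+1$ extreme points between major cycles. We show that no bound linear in $n$ remains valid without symmetry. For all large $n$, we construct a polytope in $R^n$ and an affine map with a positive definite, nearly skew-symmetric matrix. Simplicial decomposition can neither reach nor approach the stationary point if its store consists of at most $n^{4/3}/1100$ extreme points. The master problems and linear subprograms are solved exactly. The initial extreme point and the deletion rule are arbitrary.

**Key Words.** Simplicial decomposition, column generation, column dropping, variational inequality, lower bound.

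**1. INTRODUCTION.** Column generation is attractive because only a few columns need to be at hand at one time. Pang (Ref. 1) proved that, for a convex quadratic program over a polytope $X\subset R^n$, the simplicial decomposition algorithm of Von Hohenbalken (Ref. 2) has the same iterates as the Van de Panne-Whinston method (Ref. 3) applied to the formulation in terms of extreme points. This common algorithm is finite without any nondegeneracy assumption. It begins each major cycle with at most $n+1$ columns, which is the number that Carathéodory's theorem allows for representing the solution.

The optimality conditions of such a program form the stationary point problem

$$\text{find } x\in X \text{ such that } (c+Cx)^T(z-x)\ge 0 \text{ for all } z\in X. \tag{1}$$

If $C$ is positive definite but not symmetric, then (1) and all its restricted master problems still have unique solutions. There is, however, no objective function to justify deleting a column. Lawphongpanich and Hearn (Ref. 4) obtain convergence for asymmetric problems by making deletions conditional on progress in a gap function. Hammond (Ref. 5) studies other extensions of optimization methods to such problems. The usual deletion rule can cycle, as the elementary example in the Appendix shows. That example leaves open whether a better rule could work with $n+1$ columns, or with some multiple of that number.

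This paper shows that no rule can. For all large $n$, there is a problem (1), with $X$ a polytope and $C$ positive definite, on which every way of retaining at most $n^{4/3}/1100$ extreme points fails. The rule may know the whole problem in advance, and it may keep columns in a pool outside the master problem. Since every iterate can be represented by $n+1$ columns, a successful run must at some time hold a store almost all of which is unnecessary for representing the iterate.

The scope of the result should be noted. It concerns methods that store extreme points and price at solutions of master problems. It does not cover methods that also store earlier iterates as columns (Ref. 6), or that price along other vectors (Refs. 7 and 8). Our matrix is a small positive definite perturbation of a skew-symmetric one, and our polytope has exponentially many extreme points. The bound exceeds $n+1$ only for very large $n$, and we do not claim that the exponent $4/3$ is best possible.

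The closest lower bounds in the literature count iterations. De Loera, Haddock and Rademacher (Ref. 9) and Disser and Mosis (Ref. 10) give exponential examples for Wolfe's least-distance algorithm, the latter for the pricing rule used here. Those problems are symmetric, so $n+1$ columns suffice for them. Zhang and Sandholm (Ref. 11) give exponential iteration bounds for the double oracle method for games (Ref. 12). We know of no published superlinear storage bound that holds for all deletion rules.

Our construction nests many cycles of the rock-paper-scissors type. To leave a cycle, the algorithm must retain a column while it works through the cycles inside it. This is the principle behind the pebbling bound for trees (Ref. 13). The difficulty is to make exact pricing respect the nesting while using fewer dimensions than there are levels. We first place $d$ levels in a block of dimension $O(d^3)$. We then use the same coordinates for $k$ nested stages of blocks, at a cost of eight further dimensions per stage.

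The paper proceeds as follows. Section 2 states the scheme and passes from skew-symmetric matrices to problems of the form (1). Section 3 constructs the block. Section 4 stacks the blocks and determines which columns can be generated. Section 5 proves the lower bound.

**2. THE COLUMN GENERATION SCHEME AND ITS GAME FORM.** Let $X$ be a polytope and let $C$ be positive definite, meaning $x^TCx>0$ for $x\ne0$. For a nonempty set $S$ of extreme points, let $x(S)$ be the unique solution of (1) with $X$ replaced by the convex hull of $S$. The *scheme with storage $r$* is the following.

*Step 0* (Initialization) Let $W$ consist of any one extreme point of $X$.

*Step 1* (Master Problem) Choose a nonempty $S\subseteq W$ and compute $x=x(S)$.

*Step 2* (Pricing) Find an extreme point $P$ that solves

$$\text{minimize } (c+Cx)^Tz \quad\text{subject to } z\in X. \tag{2}$$

*Step 3* (Termination Test) If $(c+Cx)^T(P-x)=0$, stop; $x$ solves (1).

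*Step 4* (Deletion) Replace $W$ by any nonempty subset of $W\cup\{P\}$ with at most $r$ elements. Go to Step 1.

*Remarks* 1. All choices are unrestricted, including the resolution of ties in (2).

2\. For symmetric $C$, the major cycles of the algorithm in Ref. 1 form a terminating run of this scheme with $S=W$ and $r=n+1$.

It is convenient to work with a skew-symmetric matrix $A$ indexed by a finite set $V$, together with positive scale factors $R_v$, $v\in V$. Given a nonzero vector of weights $\xi\ge0$, define the *gain* of $v$ by

$$g(v)=\sum_{u\in V}\xi(u)A(u,v).$$

We call $\xi$ an *equilibrium of* $S\subseteq V$ if $\xi$ vanishes outside $S$ and $g\le0$ on $S$. Since $\sum_v\xi(v)g(v)=0$, an equilibrium satisfies

$$g(v)=0\quad\text{whenever }\xi(v)>0. \tag{3}$$

A *response* to $\xi$ is any $v\in V$ that maximizes $R_vg(v)$. These notions are unchanged when $\xi$ is multiplied by a positive scalar.

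**Lemma 2.1.** Let $n\ge\operatorname{rank}A+2$. There is a problem (1) in $R^n$, with $C$ positive definite and $X$ a polytope whose extreme points are indexed by $V$, such that for every nonempty $S\subseteq V$:

(i) every extreme point solving (2) at $x(S)$ is indexed by a response to some equilibrium of $S$;

(ii) if every equilibrium of $S$ gives a positive gain to some member of $V$, then $x(S)$ does not solve (1).

*Proof.* Write $A=Z^TK_0Z$, with $K_0$ skew-symmetric of order $\operatorname{rank}A$. Choose distinct numbers $t_v$ and put

$$P_v=(R_vZ_v,\ t_v,\ t_v^2,\ 0,\dots,0)\in R^n,$$

where $Z_v$ is column $v$ of $Z$. The coordinates $(t_v,t_v^2)$ make the $P_v$ distinct extreme points of their convex hull $X$. Extend $K_0$ by zeros to a matrix $K$ of order $n$. For a convex combination $x=\sum_u\lambda_uP_u$, we have

$$(Kx)^T(x-P_v)=R_vg(v), \tag{4}$$

where $g$ is computed from the weights $\xi(u)=R_u\lambda_u$.

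Take $c=0$ and $C=K+\delta I$ with $\delta>0$. Suppose the lemma fails along a sequence $\delta\to0$. Passing to a subsequence, we may assume that the same assertion fails for the same $S$ and, in case (i), the same extreme point $P_v$. We may also assume that convex coefficients of $x(S)$, supported on $S$, converge.

By (4), the limiting coefficients give an equilibrium of $S$. In case (i), $v$ is a response to it. In case (ii), all its gains are nonpositive. Either conclusion is a contradiction, so every sufficiently small $\delta$ serves. Q.E.D.

**3. THE BLOCK.** Columns will be indexed by words in the letters $0,1,2,3$. Define successors by

$$0^+=1,\qquad 1^+=2,\qquad 2^+=3,\qquad 3^+=1.$$

The letter $j$ *beats* $i$ if $j=i^+$, or if $i=0$ and $j\neq0$. Thus $1,2,3$ form a cycle, which is entered from $0$. Every nonempty subset of a set $\{0,i,i^+\}$ has a member that beats all its other members.

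We write $|u|$ for the length of a word $u$, $u_l$ for its $l$-th letter, and $u|l$ for its prefix of length $l$. The word $v$ *beats* $u$ if $u$ is a proper prefix of $v$, or if $v_l$ beats $u_l$ at the first position $l$ where their letters differ.

Among the words under consideration, $T(\sigma)$ denotes those having $\sigma$ as a prefix, including $\sigma$ itself. For nonempty $\sigma$, the word $\sigma^+$ is obtained by replacing the last letter by its successor.

**Lemma 3.1.** Let $d\ge1$ and $\gamma=1/(8d)$. There is a skew-symmetric matrix $G$, indexed by the nonempty words of length at most $d$, which has rank at most $144000d^3+2$ and the following properties.

(a) All entries satisfy $|G(u,v)|\le4$, and $G(u,v)\ge3/4$ if $v$ beats $u$.

(b) If $|u|<d$, then $G(u,u0)\ge7/4$, and $G(u,u0)\ge G(u,v)+\gamma$ for all $v\ne u0$.

(c) If $\sigma$ is nonempty and $u\in T(\sigma)$, then $G(u,\sigma^+)\ge7/4$, and $G(u,\sigma^+)\ge G(u,v)+\gamma$ for all $v\notin T(\sigma)\cup\{\sigma^+\}$.

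The proof replaces tests for equality of prefixes by inner products of random vectors. This device is familiar from work on approximate rank, notably of the greater-than matrix (Ref. 14). For (c), we arrange in addition that certain entries have no error.

*Proof.* For $1\le l\le d$, say that $v$ *wins against $u$ at position $l$* if $|v|\ge l$ and either $|u|=l-1$, or $|u|\ge l$ and $v_l$ beats $u_l$. In that case put

$$\phi_l(u,v)=\begin{cases}3&\text{if } |u|=l-1,\ |v|=l,\ v_l=0,\\ 2&\text{if } |u|\ge l,\ |v|=l,\ v_l=(u_l)^+,\\ 1&\text{otherwise.}\end{cases}$$

In all other cases put $\phi_l(u,v)=0$. Let $\kappa_l(u,v)=\phi_l(u,v)-\phi_l(v,u)$.

Row $u$ of $\kappa_l$ vanishes if $|u|<l-1$. All rows with $|u|=l-1$ are equal. The remaining rows depend only on $u_l$ and on whether $|u|=l$. Hence $\operatorname{rank}\kappa_l\le9$.

Let $q=4000d^2$, and divide the coordinates of $R^{4q}$ into four groups of size $q$, one for each letter. For each nonempty word $\sigma$, let $e_\sigma$ have entries $\pm q^{-1/2}$ in the group of its last letter and zeros elsewhere. All signs are independent and uniform. Assign any unit vector to the empty word. Define

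$$G(u,v)=\sum_{l=1}^d\kappa_l(u,v)\,e_{u|(l-1)}^Te_{v|(l-1)}+\gamma(|v|-|u|), \tag{5}$$

where a term is zero if one of its prefixes does not exist. This matrix is skew-symmetric. Each summand is an entrywise product of matrices of ranks at most $9$ and $4q$. Therefore $\operatorname{rank}G\le36qd+2$, as required.

Let $u\ne v$ have a longest common prefix of length $l-1$. The terms of the sum in (5) with index below $l$ vanish. The term with index $l$ equals $G_0(u,v):=\kappa_l(u,v)$. By definition, $G_0(u,v)$ is $3$ if $v=u0$, and is $2$ if $v=\sigma^+$ for a nonempty prefix $\sigma$ of $u$. It is $1$ in the other cases where $v$ beats $u$, and is negative when $u$ beats $v$.

The terms with index above $l$ involve distinct prefixes. Their sum $E(u,v)$ is a combination of at most $dq$ independent signs, with coefficients of absolute value at most $3/q$. Hoeffding's inequality gives

$$\Pr\{|E(u,v)|\ge1/8\}\le2\exp\bigl(-q/(1152d)\bigr).$$

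There are fewer than $16^d$ unordered pairs of words, and $4000/1152>\ln32$. We may therefore fix the signs so that $|E(u,v)|<1/8$ for all pairs. Then $|G-G_0|<1/4$ off the diagonal. This proves (a), (b) and the first inequality in (c).

Now let $u\in T(\sigma)$. The only term that can contribute to $E(u,\sigma^+)$ has index $|\sigma|+1$. It vanishes because $e_\sigma$ and $e_{\sigma^+}$ have disjoint supports. Thus

$$G(u,\sigma^+)=2+\gamma(|\sigma|-|u|). \tag{6}$$

Let $v\notin T(\sigma)\cup\{\sigma^+\}$, so that $v\ne u$ and $v\neq u0$. If $G_0(u,v)\le1$, then $G(u,v)\le5/4$, which suffices. Otherwise $v=\rho^+$ for a nonempty prefix $\rho$ of $u$. This prefix is shorter than $\sigma$, since a longer one would put $v$ in $T(\sigma)$. Applying (6) to $\sigma$ and $\rho$ completes the proof of (c). Q.E.D.

**4. THE STACKED BLOCKS.** Fix $d$, the matrix $G$, and an integer $k\ge1$. From now on we consider words of length at most $kd$, including the empty word $o$. Let $V$ consist of these words and $k$ further symbols $b_1,\dots,b_k$.

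A nonempty word $w$ has *stage* $s(w)=\lceil|w|/d\rceil$. For $0\le j<s(w)$, write $w^j$ for its prefix of length $jd$. The *tail* $\bar w$ is what remains after removing the prefix $w^{s(w)-1}$. If $|p|=(s-1)d$ with $1\le s\le k$, the *block* $B(p)$ consists of the words of stage $s$ with prefix $p$. Within a block, one word beats another exactly when the same holds for their tails.

Assign distinct integers $t(w)$ to the nonempty words. For nonempty $u$ and $w$, put

$$L(u,w)=\begin{cases}13\bigl(1-(t(u)-t(w^j))^2\bigr)&\text{if } j=s(u)<s(w),\\0&\text{if }s(u)\ge s(w).\end{cases}$$

Let $a(w)=9+\gamma/2$ if $\bar w$ is the one-letter word $0$, and let $a(w)=9$ otherwise. For $0<\varepsilon\le1$ and nonempty words $u,w$, define

$$\begin{aligned}
A(u,w)&=G(\bar u,\bar w)+L(u,w)-L(w,u),\\
A(o,w)&=\varepsilon^{s(w)}a(w)-\sum_{j=1}^{s(w)-1}\varepsilon^jA(w^j,w),\\
A(w,b_j)&=1\text{ if }s(w)=j,\text{ and }0\text{ otherwise},\\
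A(o,b_j)&=-\varepsilon^j,\qquad A(b_i,b_j)=0.
\end{aligned} \tag{7}$$

Skew-symmetry determines the other entries.

The weight of $o$ acts as a homogenizing variable and the weights of the $b_j$ act as multipliers, as in Dantzig's reduction of linear programs to symmetric games (Ref. 15). They limit the total weight in stage $j$ to $\varepsilon^j$ times the weight of $o$. The term $L$ makes a block unattractive when its prefixes carry no weight. The sum in $A(o,w)$ cancels the effect of those prefixes when they carry full weight. This cancellation allows every stage to use the same matrix $G$.

The rows of $L$ in any one stage span a space of dimension at most three, and those in stage $k$ vanish. The rows and columns of $o,b_1,\dots,b_k$ add at most $2(k+1)$ to the rank. Consequently

$$\operatorname{rank}A\le\operatorname{rank}G+6(k-1)+2(k+1)\le144000d^3+8k-2. \tag{8}$$

Let $\Gamma\ge1$ bound $|A(u,w)|$ for all words $u,w$ and all $\varepsilon\le1$. Choose $R>2(k+1)\Gamma\varepsilon^{-k}$. Set $R_w=R^{s(w)}$ for nonempty words, and $R_o=R_{b_j}=R^{k+1}$.

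Let $\xi$ be an equilibrium of a set $S$. Write $m_j$ for the total weight in stage $j$, and put $\beta_j=\xi(b_j)$. We call $\xi$ *regular* if $\xi(o)>0$ and $m_j\le2\varepsilon^j\xi(o)$ for every $j$. Regular equilibria will be normalized by $\xi(o)=1$. For a regular $\xi$, we use the following terms.

- If $|p|=jd$, then $\xi$ *follows* $p$ if, for $i=1,\dots,j$, the word $p|(id)$ has weight $\varepsilon^i$ and all other words of stage $i$ have weight zero. In particular, $\xi$ follows $o$.
- The empty word *leads*. A word $\sigma\in B(p)$ *leads* if $\xi$ follows $p$, the set $H=S\cap B(p)\cap T(\sigma)$ is nonempty, and every member of $H$ beats every member of $(S\cap B(p))\setminus H$.
- For $|\sigma|<kd$, the set $J(\sigma)$ consists of the letters $j$ for which $S\cap T(\sigma j)$ contains a word of the same stage as $\sigma j$.

**Theorem 4.1.** If $\varepsilon$ is sufficiently small, the following hold for every nonempty $S\subseteq V$ and every equilibrium $\xi$ of $S$.

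(i) If $\xi$ is not regular, then some gain is positive and no nonempty word is a response.

Suppose next that $\xi$ is regular and that $\sigma$ leads.

(ii) If $\sigma\ne o$, then $g(\sigma^+)>0$, and every nonempty word that is a response lies in $T(\sigma)\cup\{\sigma^+\}$.

(iii) If $|\sigma|<kd$ and $J(\sigma)$ is empty, then $g(\sigma0)>0$, and no nonempty word other than $\sigma0$ is a response.

(iv) If $|\sigma|<kd$ and $j\in J(\sigma)$ beats all other letters in $J(\sigma)$, then $\sigma j$ leads.

The proof rests on a description of the gains in one block. For a vector $y$ on $B(p)$ and $w\in B(p)$, write $G(y,w)=\sum_uy(u)G(\bar u,\bar w)$. We extend this notation linearly in the second argument.

**Lemma 4.2.** Let $\varepsilon$ be sufficiently small. Suppose a regular equilibrium $\xi$ of $S$ follows $p$, where $|p|=(s-1)d$ and $1\le s\le k$.

(a) A word $w\notin B(p)$ of stage at least $s$ has negative gain, unless $s(w)>s$ and $w^s$ is a member of $B(p)$ with positive weight.

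(b) If $S\cap B(p)$ is empty, then $g(p0)\ge\varepsilon^s$, and all other words in $B(p)$ have smaller gain.

(c) If $S\cap B(p)$ is nonempty, then the weights in stage $s$ are $\varepsilon^sy$ for a probability vector $y$ on $B(p)$, and

$$g(w)=\varepsilon^s\bigl(G(y,w)+\theta(w)\bigr)\qquad(w\in B(p)). \tag{9}$$

Here the numbers $\theta(w)$ and all their differences have absolute value less than $\gamma$.

(d) In case (c), let $H\subseteq S\cap B(p)$ be nonempty, and suppose each of its members beats every member of $(S\cap B(p))\setminus H$. Then $y$ is supported on $H$.

*Proof.* The constants in the $O$-terms below are independent of $\varepsilon$, $S$ and $\xi$. For $1\le j<s(w)$, put

$$\Delta_j(w)=\sum_{s(u)=j}\xi(u)A(u,w)-\varepsilon^jA(w^j,w).$$

By (7) and regularity, a word $w$ of stage $l$ has gain

$$g(w)=\varepsilon^la(w)+\sum_{j=1}^{l-1}\Delta_j(w)+\sum_{s(u)=l}\xi(u)G(\bar u,\bar w)-\beta_l+O(\varepsilon^{l+1}). \tag{10}$$

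We always have $\Delta_j(w)=O(\varepsilon^j)$. Moreover, $A(w^j,w)\ge9$, whereas $A(u,w)\le4$ for every other word $u$ of stage $j$. Hence $\xi(w^j)=0$ implies

$$\Delta_j(w)\le8\varepsilon^j-9\varepsilon^j=-\varepsilon^j.$$

If in addition $\xi$ follows $w^{j-1}$, then $\Delta_i(w)=0$ for $i<j$, and (10) gives

$$g(w)\le-\varepsilon^j+O(\varepsilon^{j+1})<0. \tag{11}$$

To obtain (a) when $p$ is not a prefix of $w$, apply (11) with the least $j$ for which $w^j\ne p|(jd)$. When $p$ is a prefix of $w$, apply it with $j=s$.

By (a) and (3), all weight in stage $s$ lies in $B(p)$. Write it as $\varepsilon^sy$, so that $\sum_uy(u)\le2$. For $w\in B(p)$, all $\Delta_j(w)$ vanish, and (10) becomes

$$g(w)=\varepsilon^s\bigl(a(w)+G(y,w)+\eta(w)\bigr)-\beta_s, \tag{12}$$

where $\eta(w)=O(\varepsilon)$. Take $\varepsilon$ small enough that $|\eta(w)|\le\gamma/8$.

In case (b), we have $y=0$ and $g(b_s)=m_s-\varepsilon^s<0$. Thus $\beta_s=0$ by (3). The assertion follows from (12) and the definition of $a$.

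In case (c), the expression in parentheses in (12) is at least $9-8-\gamma/8>0$. Some word of $B(p)$ lies in $S$ and so has nonpositive gain. This forces $\beta_s>0$. By (3), $m_s=\varepsilon^s$, so $y$ is a probability vector.

Average (12) with respect to $y$. Since $G(y,y)=0$, (3) shows that $\beta_s/\varepsilon^s$ is the $y$-average of $a+\eta$. Any two values of $a+\eta$ differ by at most $3\gamma/4$. This proves (c).

Finally, suppose (d) fails. Write $y=\alpha z+(1-\alpha)z'$ with $0\le\alpha<1$, where $z$ and $z'$ are probability vectors on $H$ and on $(S\cap B(p))\setminus H$. If $\alpha=0$, choose $z$ arbitrarily on $H$. Skew-symmetry and Lemma 3.1(a) give

$$G(y,z)-G(y,z')=G(z',z)\ge3/4.$$

By (9), the $z$-average of the gains exceeds the $z'$-average, which is zero by (3). This contradicts $g\le0$ on $S$. Q.E.D.

*Proof of Theorem 4.1.* Put $\mu=\xi(o)+\sum_jm_j$. Every nonempty word has gain at most $\Gamma\mu$.

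(i) If $\mu=0$, all weight is on the $b_j$. Then $g(o)>0$, and every other gain is nonpositive.

If $\mu>0$ and $\xi$ is not regular, then $M=\max_jm_j/\varepsilon^j$ exceeds $2\xi(o)$. Hence $\mu\le(k+1)M$, and a maximizing index $j$ satisfies

$$g(b_j)=\varepsilon^j(M-\xi(o))\ge\varepsilon^kM/2.$$

By the choice of $R$, we obtain $R^{k+1}g(b_j)>R^k\Gamma\mu$. This proves (i).

For a regular equilibrium we have $\mu\le2(k+1)$. The choice of $R$ therefore also gives the following fact:

$(*)$ If a word of stage $s$ has gain at least $\varepsilon^s$, no nonempty word of a lower stage is a response.

(ii) Let $\sigma\in B(p)$ have stage $s$. By Lemma 4.2(d), $y$ is supported on $T(\sigma)$. Lemma 3.1(c) and (9) show that $g(\sigma^+)\ge\varepsilon^s$, and that all words of $B(p)$ outside $T(\sigma)\cup\{\sigma^+\}$ have smaller gain. By Lemma 4.2(a), words of stage at least $s$ outside $B(p)\cup T(\sigma)$ have negative gain. Lower stages are excluded by $(*)$.

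(iii) Suppose first that $d$ divides $|\sigma|$. Then $\xi$ follows $\sigma$. This is trivial for $\sigma=o$, and otherwise follows from Lemma 4.2(c) and (d) with $H=\{\sigma\}$. Since $J(\sigma)$ is empty, $S$ does not meet $B(\sigma)$. Lemma 4.2(a) and (b), applied with $p=\sigma$, together with $(*)$ give the assertion.

If $d$ does not divide $|\sigma|$, let $\sigma\in B(p)$ have stage $s$. Now $S\cap B(p)\cap T(\sigma)=\{\sigma\}$, so $y$ is concentrated on $\sigma$. By Lemma 3.1(b) and (9), $\sigma0$ has gain at least $\varepsilon^s$ and is the unique best word in $B(p)$. No word of length $sd$ has positive weight. Thus Lemma 4.2(a) and $(*)$ exclude all other nonempty words.

(iv) If $d$ divides $|\sigma|$, then $\xi$ follows $\sigma$, as shown above. The words of $S\cap B(\sigma)$ in $T(\sigma j)$ beat its remaining words at position $|\sigma|+1$.

Otherwise, $\sigma j$ lies in the same block $B(p)$ as $\sigma$. The words of $S\cap B(p)\cap T(\sigma j)$ beat their prefix $\sigma$. They beat the other words of $S\cap B(p)\cap T(\sigma)$ by the choice of $j$, and the rest of $S\cap B(p)$ because $\sigma$ leads. In either case, $\sigma j$ leads. Q.E.D.

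**5. THE LOWER BOUND.** We can now state the main result.

**Theorem 5.1.** Let $k$ and $d$ be positive integers, and let $n\ge144000d^3+8k$. There is a problem (1), with $X\subset R^n$ a polytope and $C$ positive definite, on which no run of the scheme with storage $r\le kd$ terminates. The iterates of all such runs lie in a finite set that does not contain the solution. In particular, for all sufficiently large $n$, there is such a problem for storage $r\le n^{4/3}/1100$.

We prove this by finding a property of the stored set that the scheme cannot destroy. Let $h(\sigma)=kd-|\sigma|$. We define the *$\sigma$-confined* subsets of $T(\sigma)$ by induction on $h(\sigma)$.

If $h(\sigma)=0$, both subsets of $T(\sigma)=\{\sigma\}$ are $\sigma$-confined. If $h(\sigma)>0$, a set $U\subseteq T(\sigma)$ is $\sigma$-confined if there is a letter $i$, called its *free letter*, such that

- $U\cap T(\sigma j)$ is empty for $j\notin\{0,i,i^+\}$;
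- $U\cap T(\sigma j)$ is $\sigma j$-confined for $j\in\{0,i^+\}\setminus\{i\}$.

No condition is placed on $U\cap T(\sigma i)$. By induction, the empty set is confined, and so is every subset of a confined set. Adding $\sigma$ to a $\sigma$-confined set preserves the property. It follows that, for $h(\sigma)>0$ and any letter $j$,

$$\text{every subset of } T(\sigma j)\cup\{(\sigma j)^+\}\text{ is }\sigma\text{-confined}, \tag{13}$$

with $j$ as the free letter.

**Lemma 5.2.** Let $\varepsilon$ be as in Theorem 4.1. Let $S\subseteq W\subseteq V$, let $\xi$ be a regular equilibrium of $S$, and let the nonempty word $v$ be a response to $\xi$. Suppose that $\sigma$ leads and that $U=W\cap T(\sigma)$ is $\sigma$-confined, with $|U|\le h(\sigma)$. Then $v\in T(\sigma)$, and $U\cup\{v\}$ is $\sigma$-confined.

*Proof.* We use induction on $h(\sigma)$. The case $h(\sigma)=0$ cannot occur, since a leading word of length $kd$ belongs to $S$ and hence to $U$.

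Let $h(\sigma)>0$, and let $i$ be a free letter of $U$. Then $J(\sigma)\subseteq\{0,i,i^+\}$. If $J(\sigma)$ is empty, Theorem 4.1(iii) gives $v=\sigma0$. Adding this word preserves confinement with the same free letter.

Otherwise some $j\in J(\sigma)$ beats the other members of $J(\sigma)$. Put $\rho=\sigma j$. By Theorem 4.1(iv) and (ii), $\rho$ leads and

$$v\in T(\rho)\cup\{\rho^+\}\subseteq T(\sigma).$$

There are three cases.

If $j=i$, then $v$ either lies in the unrestricted set $T(\rho)$, or is the word $\rho^+$ added to a $\rho^+$-confined set. The free letter $i$ still serves.

If $j\ne i$ and $|U\cap T(\rho)|\le h(\sigma)-1$, the induction hypothesis applies to the $\rho$-confined set $U\cap T(\rho)$. Again the free letter $i$ serves.

In the remaining case, $|U\cap T(\rho)|\ge h(\sigma)\ge|U|$. Hence $U\subseteq T(\rho)$, and $U\cup\{v\}$ is $\sigma$-confined by (13). Q.E.D.

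*Proof of Theorem 5.1.* Take the matrix and scale factors of Section 4, with $\varepsilon$ as in Theorem 4.1. By (8), Lemma 2.1 provides a problem in $R^n$. Identify its extreme points with $V$.

We claim that, throughout any run with storage $r\le kd$, the words in $W$ form an $o$-confined set. This holds initially. Indeed, a single nonempty word is covered by (13), and both $\{o\}$ and the empty set are confined.

Suppose the claim holds at Step 1. By Lemma 2.1(i), the generated column is a response to some equilibrium of $S$. If it is $o$ or one of the $b_j$, adding it preserves the claim. If it is a nonempty word, the equilibrium is regular by Theorem 4.1(i). Lemma 5.2 then applies with $\sigma=o$, because $|W|\le kd=h(o)$. Deletions also preserve confinement. This proves the claim.

Now consider any equilibrium of any set $S$ used in the run. If it is not regular, it has a positive gain by Theorem 4.1(i). If it is regular, the claim gives $J(o)\subseteq\{0,i,i^+\}$ for some $i$. A positive gain then exists by Theorem 4.1(iii) when $J(o)$ is empty, and by (iv) and (ii) when it is not.

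Lemma 2.1(ii) now shows that $x(S)$ does not solve (1). There are only finitely many sets $S$, so the first two assertions follow.

For the last assertion, take $k=\lfloor n/16\rfloor$ and $d=\lfloor(n/288000)^{1/3}\rfloor$. Since $16\cdot288000^{1/3}<1060$, we have $kd\ge n^{4/3}/1100$ for all large $n$. Q.E.D.

The argument also applies to the single-population double oracle method for symmetric zero-sum games. This method computes an optimal mixed strategy of the game restricted to a stored population, adds a pure best response, and may then delete strategies.

**Corollary 5.3.** For all sufficiently large $n$, there is a symmetric zero-sum game with payoff matrix of rank at most $n$ and the following property. If the single-population double oracle method starts from one pure strategy and retains at most $n^{4/3}/1100$ pure strategies, it never computes an optimal strategy of the full game. This holds for all choices of restricted equilibria, best responses and deletions.

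*Proof.* Let the payoff to $v$ against $u$ be $R_uR_vA(u,v)$. A mixed strategy $\lambda$ is optimal on $S$ exactly when $\xi(u)=R_u\lambda_u$ is an equilibrium of $S$. Its pure best responses are the responses to $\xi$. The proof of Theorem 5.1 therefore applies directly. Q.E.D.

The exponent is limited only by the rank in Lemma 3.1. A matrix with the same properties and rank $O(d^\alpha)$ would give, by the same proofs, a storage bound of order $n^{1+1/\alpha}$.

**6. APPENDIX.** The following version of the familiar rock-paper-scissors game shows how exchange pivots, which replace a single stored extreme point by another (Ref. 1), can cycle without symmetry.

*Example.* Let $X$ be the convex hull of the unit vectors $P_1,P_2,P_3$ in $R^3$, let $c=0$, and let

$$C=\begin{pmatrix}1&2&-2\\-2&1&2\\2&-2&1\end{pmatrix}.$$

The symmetric part of $C$ is the identity. With indices taken modulo three, the unique solution of (2) at $P_i$ is $P_{i+1}$, and $x(\{P_i,P_{i+1}\})=P_{i+1}$. Deleting columns of zero weight therefore produces the cycle $P_1,P_2,P_3,P_1,\dots$. If $P_1$ is retained until $P_3$ has been generated, the master problem on all three columns gives the solution $(1/3,1/3,1/3)$.

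## REFERENCES

1. Pang, J.S., "An Equivalence Between Two Algorithms for Quadratic Programming", Management Sciences Research Report 452, Carnegie-Mellon University (Dec. 1979).

2. Von Hohenbalken, B., "Simplicial Decomposition in Nonlinear Programming Algorithms", Mathematical Programming 13 (1977) 49-68.

3. Van de Panne, C. and Whinston, A., "The Symmetric Formulation of the Simplex Method for Quadratic Programming", Econometrica 37 (1969) 507-527.

4. Lawphongpanich, S. and Hearn, D.W., "Simplicial Decomposition of the Asymmetric Traffic Assignment Problem", Transportation Research B 18 (1984) 123-133.

5. Hammond, J.H., "Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms", Ph.D. thesis, Massachusetts Institute of Technology (1984).

6. Hearn, D.W., Lawphongpanich, S. and Ventura, J.A., "Restricted Simplicial Decomposition: Computation and Extensions", Mathematical Programming Study 31 (1987) 99-118.

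7. Pang, J.S., "A Column Generation Technique for the Computation of Stationary Points", Mathematics of Operations Research 6 (1981) 213-224.

8. Cox, B., Juditsky, A. and Nemirovski, A., "Decomposition Techniques for Bilinear Saddle Point Problems and Variational Inequalities with Affine Monotone Operators on Domains Given by Linear Minimization Oracles", arXiv:1506.02444 (2015).

9. De Loera, J.A., Haddock, J. and Rademacher, L., "The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm Is Exponential", Proceedings of STOC (2018); arXiv:1710.02608.

10. Disser, Y. and Mosis, N., "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method", arXiv:2611.12680 (2026).

11. Zhang, B.H. and Sandholm, T., "Exponential Lower Bounds on the Double Oracle Algorithm in Zero-Sum Games", Proceedings of IJCAI (2024).

12. McMahan, H.B., Gordon, G.J. and Blum, A., "Planning in the Presence of Cost Functions Controlled by an Adversary", Proceedings of ICML (2003).

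13. Paterson, M.S. and Hewitt, C.E., "Comparative Schematology", Record of the Project MAC Conference on Concurrent Systems and Parallel Computation (1970) 119-127.

14. Alon, N., Lee, T., Shraibman, A. and Vempala, S., "The Approximate Rank of a Matrix and Its Algorithmic Applications", Proceedings of STOC (2013).

15. Dantzig, G.B., "A Proof of the Equivalence of the Programming Problem and the Game Problem", in T.C. Koopmans (ed.), Activity Analysis of Production and Allocation, Wiley (1951) 330-335.
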